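# EXACT SAMPLING IS AS EASY AS LEARNING: OFF-POLICY CALIBRATION WITHOUT A PRESERVED POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact off-policy calibration normally requires the policy that collected the data, either as a formula or as a sampler. Substituting a fitted model leaves an error in the guarantee. We show that this error can be removed entirely by reading a random, finite number of logged observations.

Our main theorem holds in every statistical model. A distribution on a finite set has an exact sampler that reads more than $n$ observations with probability $O(n^{-r})$ if and only if it can be learned at rate $n^{-r}$ by nonnegative estimates without upward bias. The bias condition can be dropped when probabilities are bounded away from zero. The equivalence holds instance by instance for every $r<1/2$ and fails for every $r\ge 1/2$. Both directions are black-box reductions.

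As a result, best-of-$M$ trajectories can be sampled exactly from logs alone, even when the behavior policy is only known to be smooth. The cost is polynomial in the horizon when the dynamics are also learnable. Moreover, any estimator of a continuous target-error distribution with a known polynomial risk bound yields a prediction bound with coverage exactly $1-\alpha$ and the same order of accuracy.

## 1 INTRODUCTION

A controller that picks the best of several proposed actions encounters different errors from the policy that proposed them. Its prediction bounds must be calibrated on its own trajectory distribution, although the available outcomes come from another policy.

Candidate completion (Anonymous, 2026) solves this problem exactly. It surrounds each logged action with fresh competitors and keeps the episode when the logged actions win. It has two costs. The original behavior policy must still be available to generate competitors, and the fraction of episodes kept is exponentially small in the horizon.

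The usual response to both costs is to learn something: the behavior policy, the dynamics, or the outcome distribution. Exactness is then lost. For example, completion with a cloned policy has a coverage penalty that depends on the clone's worst-case error. This loss seems unavoidable in continuous state spaces, where no state is visited twice. We show that it is avoidable, and we determine the cost of exact sampling.

**The key idea.** The error left by a randomized approximation is itself a number that can be learned. To measure it, run a more accurate learner and subtract the average of fresh reruns of the approximation. Clip the result, use it as a rare correction, and carry whatever remains to the next level. The reruns can be noisy, because only their clipping bias is carried forward. This makes the recursion as cheap as the learner, up to a constant. We call it *residual carrying*.

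**A simple example.** Let states be uniform on $[0,1]$. Let the probability of action 1 be an unknown 1-Lipschitz function with values in $[1/4,3/4]$. We want a fresh action at the state $1/2$.

No rule that reads a fixed number $n$ of observations is exact. A triangular bump of height $h$ changes the required probability by $h$, but changes the law of the data by at most $nh^2$ in total variation. Residual carrying is exact for every such policy, and it reads more than $n$ observations with probability $O(n^{-1/3})$. The exponent $1/3$, which is the minimax regression exponent, cannot be improved.

**Contributions.** **Sampling:** we prove that exact sampling and learning are equivalent, with the same rate, in arbitrary models (Theorem 1). **Calibration:** we obtain exact target trajectories without a preserved policy (Theorem 3), and exact coverage from off-policy distribution estimators (Theorem 4). **Rates:** we find the optimal sampling exponent for smooth policies, prove bounded expected cost for regular parametric policies, and show where the equivalence ends.

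## 2 Related Work

**Calibrating with known or estimated policies.** Weighted conformal prediction is valid when probability ratios are known (Tibshirani et al., 2019). For best-of-$M$ targets, a sampler can replace the ratios (Anonymous, 2026; see Schweisthal et al., 2026, for value estimation). With estimated ratios, available guarantees include bounds that lose the estimation error (Lei & Candès, 2021; Taufiq et al., 2022) and asymptotic coverage (Yang et al., 2024). Confidence bounds on the ratios restore validity by overcovering (Pournaderi, 2026). We obtain equality by allowing a random sample size, a device that goes back to Stein (1945).

**Resampling from an unknown conditional law.** Conditional randomization tests also need fresh draws at observed covariates (Candès et al., 2018). Conditioning on sufficient statistics gives exact procedures in special families (Huang & Janson, 2020) and approximate ones in regular parametric models (Barber & Janson, 2022). Our sampler needs no parametric structure.

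**Bernoulli factories.** The closest results concern coins. Keane & O'Brien (1994) characterize the functions $f$ for which an $x$-coin can simulate an $f(x)$-coin. Paes Leme & Schneider (2022) treat finitely many coins. Nacu & Peres (2005) relate running time to smoothness. Holtz et al. (2011) show that noninteger Hölder smoothness $2r$ corresponds to tail $n^{-r}$ away from the endpoints.

Repeatedly simulating a residual is Keane and O'Brien's idea. In their setting, the residual is a known function of one parameter and can be evaluated at its estimate. In ours, the full parameter need not be estimable at all. Measuring the residual by reruns, without losing the rate, is the new step.

**Unbiased estimation.** Sampling a random term of a telescoping series removes bias (Rychlik, 1990; Rhee & Glynn, 2015). The result is generally signed and unbounded, so it cannot serve as a probability. Jacob & Thiery (2015) study this obstruction. Łatuszyński et al. (2011) overcome it given suitably coupled upper and lower estimates, which an arbitrary learner does not supply. We borrow random truncation from this literature, and our converse uses the multilevel allocation idea of Giles (2008).

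## 3 Problem Setup

**Data and procedures.** Observations are independent with law $P_\theta$, where $\theta$ ranges over an arbitrary known set. In the applications, one observation is one behavior episode. A *procedure* reads observations one at a time, may randomize, and halts almost surely under every $\theta$. Its cost $N$ is the number of observations read. Every call uses fresh observations and fresh randomness. All maps are assumed measurable.

**Samplers and learners.** Let $Q_\theta$ be a distribution on a finite set $\mathcal A$. An *exact sampler* is a procedure whose output has law $Q_\theta$ for every $\theta$. This law averages over the observations read.

A *learner* takes an accuracy $\eta\in(0,1]$ and returns $\widehat Q\in[0,1]^{\mathcal A}$ satisfying

$$\mathbb E_\theta|\widehat Q(a)-Q_\theta(a)|\le\eta\qquad\text{for all }a,\theta. \tag{1}$$

It is *cautious* if also $\mathbb E_\theta\widehat Q(a)\le Q_\theta(a)$. Learners for a single number in $[0,1]$ are defined in the same way.

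For $K\ge1$ and $r>0$, a learner or sampler has *rate $(K,r)$ at $\theta$* if, respectively,

$$\mathbb E_\theta N\le K\eta^{-1/r}\ \text{ for all }\eta,\qquad\quad \Pr\nolimits_\theta(N>n)\le (K/n)^r\ \text{ for all }n>0. \tag{2}$$

For example, an ordinary estimator with risk at most $(K/n)^r$ gives a learner of rate $(2K,r)$. Unless stated otherwise, $r<1/2$ and $p=1/r>2$. The symbol $c$ denotes constants that depend only on $r$.

**The target policy.** The behavior policy is $\mu(\cdot\mid s)$, where the state includes the time step. With probability $\epsilon$, the target $\pi$ draws $M\ge2$ behavior actions and executes one with the highest score, breaking ties uniformly. Otherwise it follows $\mu$. The score is known and $\mu$ is unknown. Put $C=1+\epsilon(M-1)$. Episodes have $H$ steps, and early termination is represented by an absorbing state with a dummy action.

**The prediction bound.** A fixed predictor $G$ and outcome $Y$ define the error $E=G-Y$ of a trajectory. Let $F$ be its distribution function under $\pi$. Given a correction $q$, the lower bound $G-q$ covers with probability $F(q)$. Its marginal coverage is $\mathbb E F(q)$.

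## 4 Residual Carrying

We first turn a learner into one exact coin. We then obtain the general equivalence and apply it to calibration. Appendix A contains the proofs.

### 4.1 Correct one scale at a time

Suppose that $f_\theta\in[b,1-b]$ for a known $b>0$. Let $\widehat f(\eta)$ denote a call to a learner for $f_\theta$. Choose an integer $B\ge8$ with $B^{p-2}\ge8\ell$, where $\ell=\lceil8\ln B\rceil$. This is possible because $p>2$. Set

$$u_k=bB^{-k},\qquad m_{kj}=\ell(2B^2)^{k-j}\ \ (1\le j<k),\qquad m_{k0}=\lceil b^{-2}\rceil\,\ell(2B^2)^k .$$

**Algorithm 1** Residual carrying: a learner to an exact coin

*Subroutine* $\mathrm{Level}(k)$:

1. Set $Z\leftarrow\widehat f(u_{k+1}/4)$.
2. If $k=0$, return $Z$ clipped to $[b,1-b]$.
3. For each $j<k$, subtract from $Z$ the average of $m_{kj}$ fresh calls to $\mathrm{Level}(j)$.
4. Return $Z$ clipped to $[-u_k,u_k]$.

*Main procedure:*

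1. Draw $J$ with $\Pr(J=k)=B^{-k}$ for $k\ge1$, and $J=0$ otherwise.
2. Set $W\leftarrow\mathrm{Level}(0)$. If $J\ge1$, add $B^J\,\mathrm{Level}(J)$ to $W$.
3. Return 1 with probability $W$, and 0 otherwise.

**Lemma 1** (Exact coin). *Algorithm 1 returns 1 with probability exactly $f_\theta$. If the learner has rate $(K,r)$ at $\theta$, then $\Pr_\theta(N>n)\le c\,b^{-2}(K/n)^r$. The learner need not be cautious.*

**Why the rate survives.** Each level reduces the residual bound by a factor $B$. Its rerun noise only has to lie a factor $\sqrt{\ln B}$ below the current clipping threshold. Reruns therefore multiply the cost by about $B^2\ln B$ per level. The learner's own cost bound grows by $B^p$, which dominates for large $B$.

### 4.2 Characterize exact sampling

**Theorem 1** (Exact sampling is equivalent to learning). *Fix $0<r<1/2$ and a finite set $\mathcal A$. There are two black-box reductions, valid in every statistical model, with the following properties.*

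*(i) Every cautious learner yields an exact sampler. Wherever the learner has rate $(K,r)$, the sampler has rate $(c|\mathcal A|^{p}K,r)$.*

*(ii) Every exact sampler yields a cautious learner. Wherever the sampler has rate $(K,r)$, the learner has rate $(cK,r)$.*

*Neither reduction uses $K$, which may depend on $\theta$. In particular, an exact sampler exists if and only if a cautious learner exists.*

**When caution is free.** If every $Q_\theta(a)$ is at least a known $b>0$, any learner can be made cautious. Run it at accuracy $b\eta/2$ and multiply its output by $1-\eta/2$. Exact sampling is then equivalent to ordinary learning.

Without a lower bound, caution matters. In the introductory example, allow the policy $\mu(1\mid s)=|s-1/2|$. A cautious estimate at $s=1/2$ must vanish almost surely under this policy. It then also vanishes under the uniform policy, because their finite-sample laws have the same null sets. This enlarged class is learnable but has no exact sampler.

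**Proof idea.** For (i), caution gives a preliminary coin whose probability is within a factor four of $Q_\theta(a)$. Lemma 1 corrects the remaining ratio. That ratio is expensive to learn when $Q_\theta(a)$ is small, but it is then rarely needed, and the two effects cancel.

For (ii), averaging complete runs of the sampler would lose the rate. We instead stop runs at random deadlines and reweight those that finish.

### 4.3 Sample continuous actions

Exact samplers and their rates are defined in the same way on general spaces.

**Theorem 2** (Continuous outputs). *Let $\nu$ be a known distribution, and let $Q_\theta$ have density $\Gamma e^{-\lambda_\theta(y)}$ with respect to $\nu$. Suppose that $0\le\lambda_\theta(y)\le L(y)$, where $\Gamma$ and $L\ge1$ are known and $\int L^3d\nu<\infty$. If $\lambda_\theta(y)/L(y)$ has a learner of rate $(K,r)$ for every $y$, then $Q_\theta$ has an exact sampler with*

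$$\Pr\nolimits_\theta(N>n)\le c\,\Gamma\Big(\int L^3d\nu\Big)(K/n)^r .$$

This covers diagonal Gaussian policies with learnable means and standard deviations in known compact ranges, with the deviations bounded away from zero. Take $\nu$ to be a wider Gaussian and $L(y)$ proportional to $1+\|y\|^2$. Then $\lambda/L$ is uniformly Lipschitz in the parameters. A known squashing map, such as tanh, can be applied afterward.

### 4.4 Complete candidates from the log

**Theorem 3** (Exact target trajectories). *Suppose that $\mu(\cdot\mid s)$ has an exact sampler of rate $(K,r)$ at every state. Then $m$ independent target trajectories can be generated exactly from behavior episodes alone, with*

$$\Pr(N>n)\le 2mMH\,C^H(K/n)^r. \tag{3}$$

*If the reward and next state at every state–action pair also have a joint exact sampler of rate $(K,r)$, the bound improves to*

$$\Pr(N>n)\le4mMH\,(K/n)^r. \tag{4}$$

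*Let $q$ be the $k$th smallest of the $m$ errors, where $k=\lceil(m+1)(1-\alpha)\rceil\le m$. Then $\mathbb EF(q)\ge1-\alpha$. If $F$ is continuous, then $F(q)\sim\mathrm{Beta}(k,m+1-k)$.*

The calibrated bound thus has the same distribution as one computed from real target episodes. The deployed controller can also draw its candidates with the exact sampler, using an independent stream of episodes. Both approximate-sampler penalties of Anonymous (2026) are then zero.

The same substitution works in any method that makes finitely many sampler calls, including conditional randomization tests.

### 4.5 Obtain exact coverage from a distribution estimator

If the goal is a prediction bound, one exact coin is enough. Neither the behavior policy nor the dynamics needs to be learnable at individual states.

**Theorem 4** (Exact coverage). *Suppose that $F$ is continuous under every $\theta$. Suppose that, for each $\eta$, a procedure returns a distribution function $\widehat F$ with*

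$$\mathbb E_\theta\sup_x|\widehat F(x)-F(x)|^2\le\eta^2$$

*at expected cost at most $K\eta^{-1/r}$. For every $0<\Delta<\min(\alpha,1-\alpha)/2$, there is a procedure returning a finite correction $q$ such that, under every $\theta$,*

$$\mathbb EF(q)=1-\alpha,\qquad \mathbb E|F(q)-(1-\alpha)|\le3\Delta,\qquad \Pr(N>n)\le\frac{c\,(K/n)^r}{\Delta}. \tag{5}$$

**Proof idea and cost.** Compute one quantile slightly above the requested level and one slightly below it. Some unknown mixing probability makes their average coverage exactly right. That probability is learnable and lies in $[1/4,3/4]$, so Lemma 1 applies.

With probability at least $0.99$, the cost is at most $cK\Delta^{-1/r}$. This is the order of the budget that the estimator itself uses for accuracy $\Delta$.

For example, fitted likelihood estimation learns the return distribution in total variation at a root-$n$ rate with polynomial horizon dependence (Wu et al., 2023). Its assumptions are bounded occupancy ratios and finite function classes satisfying distributional Bellman completeness. When the return distribution is continuous, Theorem 4 gives exact coverage at polynomial cost under the same assumptions, for any $r<1/2$.

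## 5 Rates and Limits

### 5.1 Smooth policies and dynamics

Let states lie in $[0,1]^d$, with behavior density bounded below by a known constant at each step. Fix a Hölder ball of smoothness $\beta>0$ and radius greater than one. Constants in this section may depend on the model class.

**Corollary 1** (Sharp exponent). *Let $|\mathcal A|\ge2$. Suppose that each $\mu(a\mid\cdot)$ lies in this ball and is at least a known $b\in(0,1/|\mathcal A|)$. At every state, the policy has an exact sampler with exponent*

$$r=\frac{\beta}{2\beta+d}.$$

*No exact sampler for this class has a larger exponent, even at the uniform policy. The same upper bound holds for the Gaussian policies of Section 4.3 with $\beta$-Hölder parameters.*

*In the finite-action case, suppose also that transition densities are $\beta$-Hölder on $[0,1]^{2d}$ with known radius and known positive lower and upper bounds, and that rewards are known functions of transitions. Then $O\big((mMH/\delta)^{2+2d/\beta}\big)$ episodes produce the $m$ exact target trajectories with probability at least $1-\delta$.*

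The sampling exponent is the regression exponent of Stone (1980). A network with smooth activations and bounded weights lies in Hölder balls of every order. Under the other conditions above, its architecture and a weight bound therefore suffice for any exponent below $1/2$.

### 5.2 Regular parametric policies

In Corollary 1, no exact sampler has finite mean cost at the uniform policy, because a finite mean would give tail $O(1/n)$. Regular parametric models behave differently.

**Theorem 5** (Bounded expected cost). *Let $\mu=\mu_\vartheta$, where $\vartheta$ lies in a known compact subset of the interior of a Euclidean ball $\mathcal B$. Suppose that actions are finite, that $\mu_z(a\mid s)\ge b>0$ on $\mathcal B$, and that its $z$-derivatives of each order are uniformly bounded. Let*

$$\mathcal L_\theta(z)=-\frac1H\,\mathbb E_\theta\sum_{t<H}\log\mu_z(A_t\mid S_t).$$

*Suppose that $\mathcal L_\theta(z)-\mathcal L_\theta(\vartheta)\ge\kappa\|z-\vartheta\|^2$ on $\mathcal B$ for a known $\kappa>0$. Then $\mu(\cdot\mid s)$ has an exact sampler whose expected cost is bounded uniformly in $\theta$ and $s$.*

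The environment is otherwise arbitrary. Each call to the missing policy is replaced by a constant expected number of logged episodes.

### 5.3 What cannot be improved

**Proposition 1.** *(a) Theorem 1(ii) is false for every $r\ge1/2$.*

*(b) For every $r<1/2$ and $m\ge8$, there is a model with $m$ probabilities in $[1/4,3/4]$, each learnable at rate $(2,r)$, with the following property. At one of its instances, every exact sampler for the $m$ independent coins satisfies $\Pr\big(N\le\frac12(m/4)^{1/r}\big)\le e^{-1}$.*

Thus the range of exponents is sharp. The budget $m^{1/r}$ for $m$ draws also cannot be improved from learnability alone.

**Scope.** All guarantees rely on the learner's error bound holding for the true instance. Equality also requires the freedom to read more observations. On a fixed log, return $q=+\infty$ if the data run out. This can only increase $q$, so coverage remains valid and rises by at most $\Pr(N>n)$.

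If conservative coverage on a fixed log is the only goal, raising the nominal level by the learner's error is simpler. Our constructions provide exact laws and exact coverage. Their constants are large, and we report no experiments.

## 6 Conclusion

For exponents below $1/2$, sampling a finite distribution exactly has the same cost as learning it without upward bias, in every statistical model. A learnable behavior policy can therefore stand in for a preserved one with no distributional error. Learnable dynamics remove the exponential horizon cost, and a learnable error distribution already suffices for exact coverage.

## A Proofs

We fix $\theta$ and usually omit it. In the reductions, correctness and almost-sure halting never use the rate assumptions.

### A.1 How costs combine

Define the *load* of a procedure by

$$\Lambda=\sup_{n>0}n^{r-1}\,\mathbb E\min(N,n).$$

Markov's inequality gives $\Pr(N>n)\le\Lambda n^{-r}$. Conversely, integrating the tail shows that a sampler of rate $(K,r)$ has load at most $2K^r$.

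Since $\min(\sum_iN_i,n)\le\sum_i\min(N_i,n)$, the load of an adaptive sequence of calls is at most the expected sum of the loads of the calls made.

We also use the following bound, valid for $B\ge2$ and $t>0$:

$$\sum_{k\ge0}B^{-k}\min(tB^{kp},n)\le4t^rn^{1-r}. \tag{6}$$

Each term is at most $t^rn^{1-r}$, because $\min(x,y)\le x^ry^{1-r}$. The terms at least double while $tB^{kp}\le n$, and at least halve once $tB^{kp}>n$. Summing the two geometric parts proves (6).

### A.2 Why residual carrying is exact (Lemma 1)

**Idea.** A level estimates the current residual. What it leaves behind comes only from the learner's error and from clipping a centered, concentrated noise.

**Step 1: shrink the residual.** Let $Z_k$ be the output of $\mathrm{Level}(k)$, and put $R_k=f-\sum_{j<k}\mathbb EZ_j$. We prove that $|R_k|\le u_k/2$ for all $k\ge1$. Clipping at level zero cannot increase the distance to $f$, so $|R_1|\le u_1/4$.

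Assume the claim at $k$. Before clipping, level $k$ holds $R_k+e+\xi$. Here $e$ is the learner's error and $\xi$ is the centered error of the rerun averages. By Hoeffding's lemma, $\xi$ is sub-Gaussian with variance proxy at most

$$\frac1{m_{k0}}+\sum_{j=1}^{k-1}\frac{u_j^2}{m_{kj}}\le\frac{u_k^2}{\ell}\sum_{j=0}^{k-1}2^{-(k-j)}\le\frac{u_k^2}{\ell}.$$

Since $\ell\ge16$ and $e^{-\ell/8}\le1/B$,

$$\mathbb E(|\xi|-u_k/2)_+\le\int_{u_k/2}^\infty2e^{-\ell x^2/(2u_k^2)}dx\le\frac{4u_k}{\ell}e^{-\ell/8}\le\frac{u_{k+1}}4 .$$

Clipping is 1-Lipschitz and $\mathbb E\xi=0$. Therefore

$$|R_{k+1}|\le\mathbb E|e|+\mathbb E\big|R_k+\xi-\mathrm{clip}(R_k+\xi)\big|\le\frac{u_{k+1}}4+\mathbb E(|\xi|-u_k/2)_+\le\frac{u_{k+1}}2 .$$

**Step 2: form the coin.** We have $Z_0\in[b,1-b]$ and $|B^kZ_k|\le b$ for $k\ge1$, so $W\in[0,1]$. Since $R_k\to0$, its mean is $\sum_{k\ge0}\mathbb EZ_k=f$. Each level makes finitely many learner calls, so the algorithm halts.

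**Step 3: bound the cost.** Let $t_k$ be the expected cost of level $k$, and put $t=\lceil b^{-2}\rceil K(4B/b)^p$. Then $\lceil b^{-2}\rceil t_0\le t$, and the learner call at level $k$ costs at most $tB^{kp}$ in expectation. Our choice of $B$ gives $2B^{2-p}\le1/(4\ell)$. By induction,

$$t_k\le tB^{kp}\Big(1+2\ell\sum_{i\ge1}(2B^{2-p})^i\Big)\le2tB^{kp}.$$

The main procedure calls level $k$ with probability $B^{-k}$. Jensen's inequality and (6) bound its load by $4(2t)^r\le cK^rb^{-1-2r}\le cK^rb^{-2}$. ∎

### A.3 Why exact sampling implies learning (Theorem 1(ii))

**Idea.** Long runs carry little probability, so only a few need to be finished. A pilot experiment finds the longest run length that matters.

We may assume $N\ge1$ by reading one unused observation when necessary. Define

$$V(t)=\mathbb E\min\big(1,\sqrt{N/t}\big).$$

This function is continuous, nonincreasing, and tends to zero. If the sampler has rate $(K,r)$, then

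$$V(t)=\int_0^1\Pr(N>tx^2)\,dx\le\frac{(K/t)^r}{1-2r}. \tag{7}$$

Set $k=\lceil2p\rceil$ and $m=\lceil9k/\eta\rceil$.

**Step 1: choose a cutoff.** A pilot runs the sampler $m$ times and reports $S=(\sum_{i\le m}\sqrt{N_i})^2$. Markov's inequality, together with $e^{-x}\le1-\min(1,x)/2$ for $x\ge0$, gives

$$\Pr(S>t)\le mV(t),\qquad \Pr(S\le t)\le e\big(\mathbb Ee^{-\sqrt{N/t}}\big)^m\le e^{1-mV(t)/2}. \tag{8}$$

For $v\in(0,1]$, apply the second inequality at the largest $t$ with $V(t)\ge v$. This gives $\Pr(V(S)\ge v)\le e^{1-mv/2}$, and hence $\mathbb EV(S)\le6/m$.

Let $T$ be the smallest report among $k$ independent pilots. Then

$$\mathbb EV(T)\le6k/m. \tag{9}$$

A pilot reads no more observations than the value it reports. To find $T$, run the pilots in rotation, giving each one observation per round. Stop when the round number reaches the smallest completed report. This costs at most $k\lceil T\rceil$.

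By (7) and (8), $\Pr(T>t)\le\min\{1,(cKm^p/t)^{rk}\}$. Since $rk\ge2$, we obtain $\mathbb ET\le cKm^p$.

**Step 2: estimate.** Given $T$, start $\lceil m\sqrt T\rceil$ fresh runs. Give each an independent deadline $D=\lfloor\min(U^{-2},T)\rfloor$, with $U$ uniform on $(0,1)$. Thus $\Pr(D\ge j)=j^{-1/2}$ for integers $1\le j\le T$. Abandon a run when it reaches its deadline unfinished. Let $\widehat Q(a)$ be the average of

$$\sqrt N\,\mathbf 1\{N\le D,\ \text{output}=a\}.$$

Given $T$, each term has mean $\Pr(N\le T,\text{output}=a)\in[Q(a)-V(T),Q(a)]$. Its second moment is at most $\sqrt T\,V(T)$. The average therefore has no upward bias and has conditional variance at most $V(T)/m$. By (9),

$$\mathbb E|\widehat Q(a)-Q(a)|\le\frac{6k+\sqrt{6k}}m\le\eta .$$

Capping the estimate at one preserves both accuracy and caution.

**Step 3: bound the cost.** Given $T$, one run has expected cost

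$$\sum_{j\le T}j^{-1/2}\Pr(N\ge j)\le2\sqrt T\,V(T).$$

All runs together cost at most $4mTV(T)\le cmK^rT^{1-r}$ in conditional expectation. Jensen's inequality bounds the mean by $cKm^p\le cK\eta^{-p}$. ∎

### A.4 Why cautious learning implies exact sampling (Theorem 1(i))

**Idea.** Split a possibly tiny probability into a factor that can be sampled directly and a ratio bounded away from zero and one.

Fix $a$, and write $f=Q(a)$ and $d_j=2^{-j}$ for $j\ge1$. Splitting the sum at $d_j=f$ gives

$$\sum_{j\ge1}d_j\min(1,f/d_j)^2\le4f. \tag{10}$$

**Step 1: sample a comparable probability.** Choose $j$ with probability $d_j$. Obtain two independent estimates $\widehat f_1,\widehat f_2$ at accuracy $d_j/4$. Return 1 with probability

$$\min(1,\widehat f_1/d_j)\,\min(1,\widehat f_2/d_j).$$

Let $w$ be the overall success probability. By caution, each factor has mean at most $\min(1,f/d_j)$. By accuracy, it has mean at least $3/4$ when $d_j\le f$. If $f>0$, some $d_j$ lies in $[f/2,f]$. Together with (10), this proves

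$$f/4\le w\le4f. \tag{11}$$

By (6), this coin has load at most $cK^r$. Appendix A.3 then supplies a learner for $w$ of rate $(cK,r)$.

**Step 2: find the scale.** Restrict to the submodel where $f>0$. For $j=1,2,\ldots$, obtain two fresh estimates at accuracy $d_j/4$. Stop when both are at least $d_j$, and set $D=d_j$.

Caution and Markov's inequality give $\Pr(D=d_j)\le\min(1,f/d_j)^2$. Hence $\mathbb ED\le4f$ by (10).

Let $j_0$ be the first index with $d_{j_0}\le f/2$. At each stage $j\ge j_0$, accuracy bounds the probability of continuing by $d_j/f$. Stage $j_0+i$ is therefore reached with probability at most $2^{-i(i+1)/2}$. It follows that the search halts, that $\mathbb ED^{-p}\le cf^{-p}$, and that its expected cost is at most $cKf^{-p}$.

**Step 3: learn the ratio.** On this submodel, let $g=f/(8w)\in[1/32,1/2]$. After Step 2, estimate $f$ and $w$ at accuracy $\eta D/20$. Let $\widehat g$ be $\widehat f/(8\widehat w)$ clipped to $[1/32,1/2]$, with value $1/2$ if $\widehat w=0$. Then

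$$|\widehat g-g|\le\frac{|\widehat f-f|+4|\widehat w-w|}{f}.$$

When $\widehat w\ge f/8$, this follows from the identity $\widehat f-8g\widehat w=(\widehat f-f)-8g(\widehat w-w)$. Otherwise, (11) makes the right side at least $1/2$.

Thus $\mathbb E|\widehat g-g|\le\eta\,\mathbb ED/(4f)\le\eta$. The expected cost is at most $cK(\eta f)^{-p}$. Lemma 1 gives an exact $g$-coin with load at most $cK^r/f$.

**Step 4: combine the coins.** Flip the $w$-coin, and flip the $g$-coin only if the first succeeds. When $f=0$, the second coin is almost surely never called. Both succeed with probability exactly $f/8$. Since $w\le4f$, the combined load is at most $cK^r$.

Finally, use the Bernoulli race of Dughmi et al. (2017). Choose $a$ uniformly, flip its $Q(a)/8$-coin, and repeat until one succeeds. The successful label has law $Q$. The expected number of rounds is $8|\mathcal A|$, so the load is at most $c|\mathcal A|K^r$. ∎

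### A.5 Continuous outputs (Theorem 2)

**Idea.** Use rejection sampling, with the acceptance coin built by Poisson thinning as in Beskos & Roberts (2005).

Propose $y\sim\nu$, and write $\lambda=\lambda_\theta(y)$ and $L=L(y)$. The number $f=(\lambda+1)/(2L+2)$ lies in $[1/(4L),1/2]$ and has a learner of rate $(K,r)$. Lemma 1 gives an $f$-coin with load at most $cL^2K^r$.

Flip a $\mathrm{Poisson}(2L+2)$ number of these coins, and accept $y$ if all show zero. This has probability $e^{-1-\lambda}$, so accepted proposals have law $Q_\theta$. The expected number of proposals is $e\Gamma$. Each has load at most $cK^r\int L^3d\nu$. ∎

### A.6 Why the calibrated bounds cover (Theorems 3 and 4)

**Target trajectories.** We recall the completion argument of Anonymous (2026). Read an episode. At each of its states, generate $M-1$ competitors with the exact sampler. Given the episode, these are independent behavior draws, because they use fresh observations.

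Let $I$ indicate that the logged action wins, and pass the step with probability $(1-\epsilon+\epsilon MI)/C$. By symmetry of the $M$ labels, the joint law of passing and the action is $\pi(\cdot\mid s)/C$. Iterating over $H$ steps shows that the episode passes with probability $C^{-H}$ and then has the target law.

Successive attempts are independent, and $m$ successes take $mC^H$ attempts on average. Each attempt has load at most $1+2(M-1)HK^r\le2MHK^r$. This proves (3).

With a transition sampler, read an initial state from one episode and simulate $\pi$ directly. One trajectory has load at most $1+2(M+1)HK^r\le4MHK^r$. This proves (4).

The $m$ errors and an independent test error are exchangeable, so coverage is at least $k/(m+1)$. If $F$ is continuous, $F(q)$ is the $k$th smallest of $m$ independent uniforms. ∎

**Exact coverage.** A pilot computes $\widehat F$ at accuracy $\Delta$ and returns

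$$q_\pm=\inf\{x:\widehat F(x)\ge1-\alpha\pm2\Delta\}.$$

Continuity of $F$ gives

$$|F(q_\pm)-(1-\alpha\pm2\Delta)|\le\sup_x|\widehat F(x)-F(x)|. \tag{12}$$

Hence $\mathrm{Var}\,F(q_\pm)\le\Delta^2$, and both numbers

$$v_-=1-\alpha-\mathbb EF(q_-),\qquad v_+=\mathbb EF(q_+)-(1-\alpha)$$

lie in $[\Delta,3\Delta]$. Put $f=v_-/(v_-+v_+)\in[1/4,3/4]$.

To learn $f$ at accuracy $\eta$, run $\lceil\eta^{-2}\rceil$ pilots and obtain one further estimate $\widetilde F$ at accuracy $\eta\Delta$. Averaging $\widetilde F(q_\pm)$ over the pilots gives estimates of $v_\pm$ with mean absolute error at most $2\eta\Delta$. Clip them to $[\Delta,3\Delta]$ and form the ratio.

On this square, both partial derivatives of the ratio are at most $1/(4\Delta)$ in absolute value. The resulting mean absolute error is at most $\eta$. The expected cost is at most $3K\Delta^{-p}\eta^{-p}$.

Now run one pilot and, independently, flip the exact $f$-coin of Lemma 1. Return $q_+$ on success and $q_-$ otherwise. The coverage is

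$$1-\alpha+fv_+-(1-f)v_-=1-\alpha.$$

Equation (12) gives the accuracy claim. The pilot and the coin each have load at most $cK^r/\Delta$, which completes (5). ∎

### A.7 The exponent for smooth models (Corollary 1)

**A learner.** Take a cube in $[0,1]^d$ of side $h$ containing the query state. Fix interpolation nodes for polynomials of degree less than $\beta$ inside the unit cube, and rescale them to this cube. By continuity, the nodes have disjoint neighborhoods of volume proportional to $h^d$ such that any choice of one point from each has uniformly bounded interpolation weights.

Wait for an observation in each neighborhood, and interpolate the responses at the query state. This costs $O(h^{-d})$ episodes on average. The estimate has bias $O(h^\beta)$ by Taylor's theorem, and variance $O(1)$. Choose $h$ of order $\eta^{1/\beta}$ and average $O(\eta^{-2})$ copies. The expected cost is $O(\eta^{-2-d/\beta})$.

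Action indicators as responses give the finite-action claim through Theorem 1. First and second moments give the Gaussian claim through Theorem 2.

For a transition density, also require the logged action to match. As the response, use a kernel centered at the queried next state, with bandwidth $h$, that is supported in the unit cube and reproduces polynomials of degree less than $\beta$. The bias remains $O(h^\beta)$ and the variance becomes $O(h^{-d})$. The cost is therefore $O(\eta^{-2-2d/\beta})$, with constants independent of $H$. Apply Theorem 2 with uniform $\nu$ and constant $L$, followed by (4).

**The lower bound.** Wald's (1945) inequality states that $\mathbb E_\theta N\cdot\mathrm{KL}(P_\theta\|P_{\theta'})$ is at least the binary relative entropy between the probabilities of any output event under $\theta$ and $\theta'$. If $|f_\theta-f_{\theta'}|\ge8\eta$, a learner of accuracy $\eta$ distinguishes the two instances with error at most $1/4$. Consequently,

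$$\mathbb E_\theta N\cdot\mathrm{KL}(P_\theta\|P_{\theta'})\ge1/2. \tag{13}$$

Take independent uniform states and the uniform policy. At one time step, move probability between two actions using a smooth bump at the query state, with width $h$ and height of order $h^\beta$. The divergence per episode is $O(h^{2\beta+d})$. By (13), every learner costs $\Omega(\eta^{-2-d/\beta})$ at the uniform policy.

A sampler with a larger exponent would also have some exponent strictly between $\beta/(2\beta+d)$ and $1/2$. Theorem 1(ii) would then contradict this lower bound. ∎

### A.8 Bounded expected cost (Theorem 5)

**Idea.** The action probability is a smooth function of the expected loss. A second-order correction makes estimates from successive sample sizes differ by $O(n^{-3/2})$. This adapts the half-sample comparison of Nacu & Peres (2005), and the higher-order corrections of Holtz et al. (2011), to function-valued observations.

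**Step 1: construct a smooth functional.** Assume at least two actions. Choose a Sobolev Hilbert space $\mathcal H$ that embeds in $C^5(\mathcal B)$. The per-episode losses are bounded in $\mathcal H$. The possible means $\mathcal L_\theta$ are bounded in a higher-order Sobolev space, so they form a totally bounded subset of $\mathcal H$.

For a small fixed $\rho$, consider any $\mathcal L$ within distance $\rho$ of some $\mathcal L_\theta$. Quadratic growth places its minimizers within $O(\sqrt\rho)$ of $\vartheta$, where its Hessian is at least $\kappa I$. The minimizer is therefore unique and interior. By the implicit function theorem, it has three bounded derivatives as a function of $\mathcal L$.

Take a finite $\rho/3$-net $\{\mathcal L_i\}$ of the means. Let $\psi$ be smooth with values in $[0,1]$, equal to one on $[0,1/9]$ and zero on $[1/2,\infty)$. Define

$$\chi(\mathcal L)=1-\prod_i\Big(1-\psi\big(\|\mathcal L-\mathcal L_i\|^2/\rho^2\big)\Big),\qquad \Phi(\mathcal L)=\chi(\mathcal L)\,\mu_{\arg\min\mathcal L}(a\mid s)+\frac{1-\chi(\mathcal L)}2 .$$

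Then $\Phi$ takes values in $[b,1-b]$, has three uniformly bounded derivatives, and satisfies $\Phi(\mathcal L_\theta)=\mu(a\mid s)$.

**Step 2: compare sample sizes.** Let $\overline{\mathcal L}_n$ and $\widehat\Sigma_n$ be the sample mean and unbiased sample covariance of $n\ge2$ losses. Put

$$g_n=\Phi(\overline{\mathcal L}_n)-\frac1{2n}D^2\Phi(\overline{\mathcal L}_n)[\widehat\Sigma_n].$$

Then $\mathbb Eg_n\to\mu(a\mid s)$. Given $2n$ losses, let $\widetilde g_n$ be the average of $g_n$ over all half-samples.

For a uniformly random half, let $\zeta$ be its mean minus the full mean. Then $\mathbb E\zeta=0$ and $\mathbb E\,\zeta\otimes\zeta=\widehat\Sigma_{2n}/(2n)$. Its sample covariance has mean $\widehat\Sigma_{2n}$. Choosing the half by random pairing and independent signs shows that $\mathbb E\|\zeta\|^4=O(n^{-2})$. Taylor expansion gives, uniformly over the data,

$$\widetilde g_n=\Phi(\overline{\mathcal L}_{2n})+\Big(\frac1{4n}-\frac1{2n}\Big)D^2\Phi(\overline{\mathcal L}_{2n})[\widehat\Sigma_{2n}]+O(n^{-3/2}).$$

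Hence $|g_{2n}-\widetilde g_n|\le c_0n^{-3/2}$ for a constant $c_0$ depending only on the class.

**Step 3: form the coin.** For $j\ge0$, put $n_j=2^jn_0$ and $w_j=2c_0n_j^{-3/2}/b$. Choose $n_0$ so large that $g_{n_0}\in[b/2,1-b/2]$ always and $\sum_jw_j\le1$.

Start from $g_{n_0}$. Select index $j$ with probability $w_j$, or no index with the remaining probability. If $j$ is selected, add $(g_{2n_j}-\widetilde g_{n_j})/w_j$, computed on fresh data. The result lies in $[0,1]$, and its mean telescopes to $\mu(a\mid s)$. Use it as a coin probability.

The expected cost is $n_0+\sum_j2n_jw_j<\infty$. A Bernoulli race among the actions completes the sampler. ∎

### A.9 The limits of the equivalence (Proposition 1)

**(a)** Let observations be $x$-coins, with $x\in[1/4,3/4]$. For $r>1/2$, take $f(x)=x$. One observation is an exact sample, whereas (13) shows that learning costs $\Omega(\eta^{-2})$.

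For $r=1/2$, choose $k\ge1$ with probability $2^{-k}$ and report whether a strict majority of $4^k$ coins shows heads. This sampler has tail at most $2n^{-1/2}$ and success probability

$$f(x)=\sum_{k\ge1}2^{-k}\Pr\big(\mathrm{Binomial}(4^k,x)>4^k/2\big).$$

Every summand is nondecreasing, and by Stirling's formula its derivative at $1/2$ is bounded below by an absolute positive constant. Thus the difference quotients of $f$ at $1/2$ are unbounded. By (13), a learner with cost $O(\eta^{-2})$ would force $|f(x)-f(1/2)|=O(|x-1/2|)$, a contradiction.

**(b)** Let $\theta=(x,\sigma)\in[0,1]\times\{-1,1\}^m$. An observation reveals $\theta$ with probability $x$ and is blank otherwise. Coin $i$ has probability $1/2+\sigma_ix^r/4$. Read $n$ observations, and report the true value if it is revealed and $1/2$ otherwise. The risk is $x^r(1-x)^n/4\le n^{-r}$, which gives rate $(2,r)$.

Consider any exact sampler, and let $\Pr_0$ denote its law at $x=0$. For each output $y\in\{0,1\}^m$, choose $\sigma$ to make every coordinate of $y$ less likely. The first $n$ observations are all blank with probability $(1-x)^n$, so exactness at $(x,\sigma)$ implies

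$$(1-x)^n\Pr\nolimits_0(N\le n,\ \text{output}=y)\le2^{-m}(1-x^r/2)^m .$$

Summing over $y$ gives $\Pr_0(N\le n)\le\exp(2nx-mx^r/2)$ for $x\le1/2$. Take $x=(4/m)^{1/r}$ and $n=\lfloor1/(2x)\rfloor$. The bound is at most $e^{-1}$. ∎
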